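# A Linear Extra Dual Variable for Fused Lasso and the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dual of fused Lasso contains an extra variable that is absent from the objective and is determined only through inequalities. We ask whether it can be chosen as a linear function of the main dual variable, and find the exact price of doing so. On every origin-centred ellipsoid in the dual feasible set, a linear choice exists once the tuning parameters are multiplied by the golden ratio $(1+\sqrt5)/2$, even with arbitrary penalty weights. On the whole feasible set of standard fused Lasso, the factor is $(3+\sqrt3)/2$, and a moving average attains it. Both constants are optimal, and in both cases we determine the full trade-off between the two tuning parameters. Around an arbitrary feasible centre, an affine choice exists with unchanged tuning parameters after shrinking the region by a factor of $12$.

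## 1 Introduction

For regression coefficients that are both sparse and piecewise constant, Tibshirani et al. [19] introduced fused Lasso. Its weighted form is

$$
\min_{\beta\in\mathbb R^p}\ \frac12\|y-X\beta\|_2^2+\sum_{j=1}^p\sigma_j|\beta_j|+\sum_{j=1}^{p-1}\rho_j|\beta_j-\beta_{j+1}|, \tag{1}
$$

where $X\in\mathbb R^{n\times p}$ and the weights are positive. The *standard* model has $\sigma_j=\lambda_1$ and $\rho_j=\lambda_2$. With $v_0=v_p=0$, the dual problem is

$$
\min_{u\in\mathbb R^n,\ v\in\mathbb R^{p-1}}\ \frac12\|u\|_2^2-\langle u,y\rangle
\quad\text{s.t.}\quad |X_{\cdot j}^\top u-v_j+v_{j-1}|\le\sigma_j,\quad |v_j|\le\rho_j. \tag{2}
$$

Safe screening rules examine dual constraints simultaneously for all $u$ in a region. For example, El Ghaoui et al. [6] and Ndiaye et al. [14] did this for Lasso, where each constraint is linear in $u$ and can be checked over a ball in closed form. Shang, Chen and Kong [18] singled out the extra dual variable $v$ as the obstacle for fused Lasso, and estimated it one coordinate at a time. Their Remark 3.1 also proposes a formula that eliminates $v$, but this formula can violate the constraints by a factor $p/4$ at a feasible point (Example 4.1). This raises a question: **can $v$ be replaced by a linear function of $u$, and exactly how much is lost?** Such a replacement turns the constraints of (2) into those of an ordinary Lasso.

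Related questions occur in other fields. Ben-Tal et al. [3] introduced affine decision rules in robust optimization, and Bertsimas et al. [5] proved them optimal for one-dimensional multistage problems with box uncertainty. Sadraddini and Tedrake [17] used linear certificates for polytope containment. Kulmburg et al. [13] extended these to ellipsotopes and bounded the loss by $O(\sqrt m)$ for an inner zonotope with $m$ generators.

The closest results concern oblivious routing. The constraints of (2) describe a flow in a fan graph, and a linear choice of $v$ for all demands is a linear oblivious routing. Räcke [15] obtained the optimal order $O(\log p)$ for general graphs. Goranci et al. [9] attained it with one electrical network, using the localization inequality of Gurel-Gurevich et al. [11]. For fans, a bounded ratio follows from the outerplanar tree embeddings of Gupta et al. [10] and the correspondence in [2, 15]. We know of no earlier determination of the constant, either for ellipsoids or for the whole feasible set.

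In this paper, we allow the two groups of constraints in (2) to be enlarged by factors $A$ and $B$. Firstly, for origin-centred ellipsoids, we prove that a linear choice always exists if and only if

$$A>1\quad\text{and}\quad (A^2-1)(B^2-2)\ge1. \tag{3}$$

The main step is a sharp inequality for the Green matrix of an arbitrarily weighted chain. Secondly, for the whole feasible set of the standard model, the exact condition is

$$A>1\quad\text{and}\quad (A-1)(B-2)\ge\tfrac12. \tag{4}$$

Finally, we treat regions around an arbitrary feasible point with $A=B=1$. This covers boundary points such as dual solutions, where an enlargement of the constraints would destroy the optimality certificate.

Section 2 restates the question in terms of partial sums. Section 3 proves the three results, Section 4 gives two examples, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal F$ be the set of $u$ for which some $v$ satisfies the constraints of (2). Let $D$ be the difference matrix, $(D\beta)_j=\beta_j-\beta_{j+1}$. Set $\rho_0=\rho_p=0$, and for indices in $\{0,\dots,p\}$ define

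$$
S_j=\sum_{i\le j}X_{\cdot i},\qquad t_j=\sum_{i\le j}\sigma_i,\qquad d(a,b)=|t_a-t_b|+\rho_a+\rho_b .
$$

**Definition 2.1.** Let $A,B>0$ and $\Omega\subseteq\mathcal F$. An *$(A,B)$-selection* on $\Omega$ is an affine map $v:\mathbb R^n\to\mathbb R^{p-1}$ such that, for all $u\in\Omega$ and all $j$,

$$
|X_{\cdot j}^\top u-v_j(u)+v_{j-1}(u)|\le A\sigma_j,\qquad |v_j(u)|\le B\rho_j .
$$

After the substitution $f_j=\langle S_j,u\rangle-v_j$, these inequalities read

$$
|f_j-f_{j-1}|\le A\sigma_j\quad(1\le j\le p),\qquad |f_j-\langle S_j,u\rangle|\le B\rho_j\quad(0\le j\le p). \tag{5}
$$

The next lemma is the classical cut condition for a flow.

**Lemma 2.1.** *We have $u\in\mathcal F$ if and only if $|\langle S_a-S_b,u\rangle|\le d(a,b)$ for all $a,b$.*

*Proof.* Necessity follows from (5) with $A=B=1$ and the triangle inequality. Conversely, $f_j=\min_a\{\langle S_a,u\rangle+\rho_a+|t_j-t_a|\}$ satisfies (5) with $A=B=1$. ∎

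Suppose that $\Omega=-\Omega$ is bounded, and put $\|x\|_\Omega=\sup_{u\in\Omega}|\langle x,u\rangle|$. By Lemma 2.1, $\Omega\subseteq\mathcal F$ means

$$\|S_a-S_b\|_\Omega\le d(a,b)\quad\text{for all }a,b. \tag{6}$$

The linear part $(v(u)-v(-u))/2$ of a selection is again a selection. Hence an $(A,B)$-selection exists exactly when there are vectors $\Phi_0,\dots,\Phi_p$ with

$$\|\Phi_j-\Phi_{j-1}\|_\Omega\le A\sigma_j,\qquad \|\Phi_j-S_j\|_\Omega\le B\rho_j. \tag{7}$$

It is then given by $v_j(u)=\langle S_j-\Phi_j,u\rangle$.

## 3 Linear extra dual variables for fused Lasso

### 3.1 An inequality for weighted chains

Fix positive numbers $c_1,\dots,c_p$ and $k_0,\dots,k_p$. They will be the multipliers of the constraints (7). Define the symmetric matrix $L$ by $x^\top Lx=\sum_jc_j(x_j-x_{j-1})^2$, and put

$$K=\operatorname{diag}(k_0,\dots,k_p),\qquad G=(L+K)^{-1},\qquad \pi_{ab}=k_aG_{ab}k_b .$$

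We first recall the Schur complement formula.

**Lemma 3.1.** *We have $\sum_b\pi_{ab}=k_a$. For any vectors $Z_0,\dots,Z_p$ in a Euclidean space,*

$$
\min_\Phi\Big\{\sum_jc_j\|\Phi_j-\Phi_{j-1}\|^2+\sum_jk_j\|\Phi_j-Z_j\|^2\Big\}=\sum_{a<b}\pi_{ab}\|Z_a-Z_b\|^2 .
$$

*Proof.* Since $L\mathbf 1=0$, we have $GK\mathbf 1=\mathbf 1$, which is the first claim. For scalar data $z$, the minimizer is $GKz$ and the minimum is $z^\top(K-KGK)z$. This matrix has zero row sums and off-diagonal entries $-\pi_{ab}$. Summing over coordinates finishes the proof. ∎

The golden ratio comes from the following estimate. The quadratic form in $(\sqrt T,\sqrt R)$ on its right side has largest eigenvalue $\big((1+\sqrt5)/2\big)^2$.

**Lemma 3.2.** *All $\pi_{ab}$ are positive. With $T=\sum_jc_j\sigma_j^2$ and $R=\sum_jk_j\rho_j^2$,*

$$\sum_{a<b}\pi_{ab}\,d(a,b)^2\le T+2\sqrt{TR}+2R .$$

*Proof.* We use the classical product form of the inverse of a tridiagonal matrix [7]. Starting from $\xi_0>0$ and $\eta_p>0$, define positive sequences $\xi,\eta$ by

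$$
U_j=\sum_{a<j}k_a\xi_a,\quad \xi_j=\xi_{j-1}+\frac{U_j}{c_j},\qquad
V_j=\sum_{b\ge j}k_b\eta_b,\quad \eta_{j-1}=\eta_j+\frac{V_j}{c_j}.
$$

These definitions give $U_j\eta_{j-1}+V_j\xi_{j-1}=U_j\eta_j+V_j\xi_j=U_{j+1}\eta_j+V_{j+1}\xi_j$. After rescaling $\xi$, we therefore have

$$U_j\eta_i+V_j\xi_i=1\qquad(i\in\{j-1,j\}). \tag{8}$$

Apply $L+K$ to the vector $(\xi_{\min(a,b)}\eta_{\max(a,b)})_a$. The result is $0$ at $a\ne b$ and $U_b\eta_b+V_b\xi_b=1$ at $a=b$. Thus $G_{ab}=\xi_a\eta_b>0$ for $a\le b$.

Put $w=GK\rho$ and $Q=\rho^\top Kw=w^\top(L+K)w$. The minimum in Lemma 3.1 for the data $\rho$ is $R-Q$, so $Q\le R$. Taking $\Phi=Z=t$ in that lemma, and using the row sums of $\pi$, gives

$$
\sum_{a<b}\pi_{ab}(t_b-t_a)^2\le T,\qquad
\sum_{a<b}\pi_{ab}(\rho_a+\rho_b)^2\le R+Q\le2R. \tag{9}
$$

For the mixed term, let $I_j=\sum_{a<j}k_a\xi_a\rho_a$ and $J_j=\sum_{b\ge j}k_b\eta_b\rho_b$. Since $t_b-t_a=\sum_{a<j\le b}\sigma_j$,

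$$
\sum_{a<b}\pi_{ab}(t_b-t_a)(\rho_a+\rho_b)=\sum_{j=1}^p\sigma_jH_j,\qquad H_j=V_jI_j+U_jJ_j .
$$

By (9) and the Cauchy–Schwarz inequality, it suffices to prove $\sum_jH_j^2/c_j\le R$.

For $i\in\{j-1,j\}$ we have $w_i=\eta_iI_j+\xi_iJ_j$. Hence $c_j(w_j-w_{j-1})=U_jJ_j-V_jI_j$, and

$$\sum_j\frac{H_j^2}{c_j}=w^\top Lw+\sum_j\frac{4U_jV_jI_jJ_j}{c_j}. \tag{10}$$

By (8), $\eta_{j-1}/\xi_{j-1}-\eta_j/\xi_j=1/(c_j\xi_{j-1}\xi_j)$. Therefore

$$G_{ab}=\xi_a\xi_b\Big(\frac{\eta_p}{\xi_p}+\sum_{j>\max(a,b)}\frac1{c_j\xi_{j-1}\xi_j}\Big).$$

Substituting this in $Q=\sum_{a,b}k_a\rho_aG_{ab}k_b\rho_b$ gives the first inequality below, and reversing the chain gives the second:

$$
\sum_j\frac{I_j^2}{c_j\xi_{j-1}\xi_j}\le Q,\qquad \sum_j\frac{J_j^2}{c_j\eta_{j-1}\eta_j}\le Q. \tag{11}
$$

Equation (8) also implies $4U_jV_j\xi_i\eta_i\le1$ for $i\in\{j-1,j\}$. Thus

$$4U_jV_j\le(\xi_{j-1}\xi_j\eta_{j-1}\eta_j)^{-1/2}.$$

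By (11) and Cauchy–Schwarz, the last sum in (10) is at most $Q$. Consequently,

$$
\sum_j\frac{H_j^2}{c_j}\le 2Q-w^\top Kw=R-(\rho-w)^\top K(\rho-w)\le R. \qquad∎
$$

### 3.2 Selection on ellipsoids

**Theorem 3.1.** *(i) If (3) holds, then for every design and all weights, every origin-centred ellipsoid in $\mathcal F$ has a linear $(A,B)$-selection.*

*(ii) If (3) fails, there is a standard fused Lasso for which the Euclidean unit ball lies in $\mathcal F$ and has no $(A,B)$-selection.*

*In particular, the smallest universal common factor $A=B$ is $\varphi=(1+\sqrt5)/2$.*

*Proof.* (i) Write $\Omega=\{Ex:\|x\|_2\le1\}$, so that $\|x\|_\Omega=\|E^\top x\|_2$. Passing to the range of $E^\top$, we may take the norm in (6) and (7) to be Euclidean.

Suppose (7) has no solution. Consider the convex functions

$$\|\Phi_j-\Phi_{j-1}\|^2-A^2\sigma_j^2,\qquad \|\Phi_j-S_j\|^2-B^2\rho_j^2 .$$

Their maximum is coercive, so it has a positive minimum. By the convex theorem of alternatives [16, Theorem 21.1], some nonnegative combination of them has a positive infimum. Each function is bounded below, so we can increase all coefficients slightly and keep this property. Call the resulting positive coefficients $c_j$ and $k_j$. Lemma 3.1, (6) and Lemma 3.2 give

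$$A^2T+B^2R<\sum_{a<b}\pi_{ab}\|S_a-S_b\|^2\le T+2\sqrt{TR}+2R .$$

But (3) implies $(A^2-1)T+(B^2-2)R\ge2\sqrt{TR}$, a contradiction.

(ii) Suppose $(A,B)$ works for the unit ball in every standard model whose feasible set contains it. We derive (3). Take $\lambda_1=\delta$ and $\lambda_2=1$. For orthonormal vectors $e,e'_1,\dots,e'_N,e''_0,\dots,e''_N$, put

$$Z_i=i\delta\,e+2\sqrt\delta\,(e'_1+\dots+e'_i)+\sqrt2\,e''_i\qquad(0\le i\le N).$$

Then $\|Z_a-Z_b\|=\delta|a-b|+2$ for $a\ne b$.

Let $M=\lceil1/\delta\rceil$ and $p=N+2M$. Define the design by $S_j=Z_{i(j)}-Z_0$, where $i(j)=\min\{N,\max\{0,j-M\}\}$. Condition (6) holds for interior indices. At each endpoint, the $M$ constant steps add $M\delta\ge1$ to the distance, which compensates for $\rho_0=\rho_p=0$. So the unit ball lies in $\mathcal F$.

Restrict a solution of (7) to the indices $M,\dots,M+N$. For $0<q<1$, apply Lemma 3.1 on this chain with $c_i=q$, $k_0=k_N=1-q$, and $k_i=(1-q)^2$ otherwise. Here $G_{ab}=q^{|a-b|}/(1-q^2)$, so

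$$
NqA^2\delta^2+B^2\big[(N-1)(1-q)^2+2(1-q)\big]\ge\frac{(1-q)^3}{1+q}\sum_{m=1}^N(N+1-m)q^m(\delta m+2)^2 .
$$

Divide by $N(1-q)^2$ and let $N\to\infty$. Then put $q=\exp(-\delta/\theta)$ and let $\delta\to0$. For every $\theta>0$ we obtain

$$
A^2\theta^2+B^2\ge\frac1{2\theta}\int_0^\infty \exp(-t/\theta)\,(t+2)^2\,dt=\theta^2+2\theta+2 .
$$

Large $\theta$ forces $A>1$, and $\theta=1/(A^2-1)$ then gives (3). For $A=B$, condition (3) says $A^2\ge(3+\sqrt5)/2=\varphi^2$. ∎

**Remark 3.1.** The selection is found by solving the second-order cone system (7). Equivalently, $\Omega/\varphi$ has a $(1,1)$-selection.

The standard device of deriving Lipschitz approximation from Lipschitz extension (see [4]) gives the weaker factor $\sqrt3$. Indeed, for orthonormal $e_j$, the map $\sqrt3\,(t_j,\rho_je_j)\mapsto S_j$ is nonexpansive, and Kirszbraun's theorem [12] extends it to the points $\sqrt3\,(t_j,0)$. Reading multipliers as conductances is familiar from electrical routing [8]. Lemma 3.2 plays the part that localization [11] plays there.

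Theorem 3.1 also has a statistical meaning. For a response matrix $Y$, consider the sparse group fused Lasso (see [1])

$$
\min_\Theta\ \frac12\|Y-X\Theta\|_F^2+\gamma\Big(\sum_j\sigma_j\|\Theta_{j\cdot}\|_2+\sum_j\rho_j\|\Theta_{j\cdot}-\Theta_{j+1,\cdot}\|_2\Big).
$$

**Corollary 3.1.** *Let $\gamma_*$ be the least $\gamma\ge0$ for which $\Theta=0$ is a solution. Define the scan statistic*

$$\Lambda=\max_{a<b}\frac{\|Y^\top(S_b-S_a)\|_2}{d(a,b)}.$$

*Then $\Lambda\le\gamma_*\le\varphi\Lambda$, and both constants are optimal.*

*Proof.* The subgradient condition at $\Theta=0$ is (7) with $A=B=\gamma$, the Euclidean norm and the design $Y^\top X$. The triangle inequality gives $\Lambda\le\gamma_*$, with equality for one response by Lemma 2.1. The upper bound and its optimality follow from Theorem 3.1 by scaling. ∎

### 3.3 Selection on the whole feasible set

Consider the standard model, so that $t_j=j\lambda_1$. Given $u$, put $s(t_j)=\langle S_j,u\rangle$ and interpolate linearly. Extend $s$ to $\mathbb R$ by $s(-t)=-s(t)$ and $s(t+2t_p)=s(t)+2s(t_p)$. For $\ell>0$, define

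$$v_j(u)=s(t_j)-\frac1{2\ell}\int_{t_j-\ell}^{t_j+\ell}s(t)\,dt. \tag{12}$$

This map is linear. Given $X^\top u$, it can be evaluated in $O(p)$ operations from an antiderivative of $s$.

**Theorem 3.2.** *(i) Formula (12) is an $(A,B)$-selection on $\mathcal F$ with $A=1+\lambda_2/\ell$ and $B=2+\ell/(2\lambda_2)$.*

*(ii) Every standard fused Lasso has an $(A,B)$-selection on $\mathcal F$ if and only if (4) holds.*

*In particular, the smallest universal common factor is $(3+\sqrt3)/2$, attained with $\ell=(\sqrt3-1)\lambda_2$.*

*Proof.* (i) Let $u\in\mathcal F$. By (5), $s$ on $[0,t_p]$ is the sum of a $1$-Lipschitz function and a function bounded by $\lambda_2$ that vanishes at both ends. The extension preserves the Lipschitz constant of the first and the bound on the second. Hence

$$|s(t)-s(t')|\le|t-t'|+2\lambda_2\qquad(t,t'\in\mathbb R).$$

The moving average has derivative $(s(t+\ell)-s(t-\ell))/(2\ell)$, of modulus at most $1+\lambda_2/\ell$. It differs from $s$ by at most $2\lambda_2+\ell/2$. It equals $s$ at $0$ and $t_p$, because the graph of $s$ is symmetric about these two points. This proves (5).

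(ii) Sufficiency follows from (i) with $\ell=\lambda_2/(A-1)$. For necessity, take $X=I_p$, $\lambda_1=\delta$ and $\lambda_2=1$. Then $\|x\|_{\mathcal F}=\delta\|x\|_1+\|Dx\|_1$. A linear selection $v_j(u)=\langle x^j,u\rangle$ satisfies

$$\|x^j\|_{\mathcal F}\le B,\qquad \|e_j-x^j+x^{j-1}\|_{\mathcal F}\le A\delta .$$

For a fixed integer $i$ and large $p$, let $g_p(i)$ be the average of $x^j_{j+i}$ over $p/3\le j\le2p/3$. All entries are bounded by $B/\delta$, so a subsequence of $g_p$ converges pointwise to some $g:\mathbb Z\to\mathbb R$. The corresponding averages of $e_j-x^j+x^{j-1}$ converge to

$$\psi(i)=\mathbf 1_{\{i=0\}}-g(i)+g(i+1).$$

Write $\mathrm{TV}(g)=\sum_i|g(i+1)-g(i)|$. Convexity and Fatou's lemma yield

$$\delta\|g\|_1+\mathrm{TV}(g)\le B,\qquad \delta\|\psi\|_1+\mathrm{TV}(\psi)\le A\delta .$$

Since $g$ is summable, $\sum_i\psi(i)=1$. Put $\mu=\|\psi\|_\infty>0$. As $\mathrm{TV}(\psi)\ge2\mu$, we get $2\mu\le(A-1)\delta$. In particular $A>1$, and $\mu<1$ for small $\delta$.

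Now $g(0)-g(1)\ge1-\mu$, and all other consecutive differences of $g$ have modulus at most $\mu$. Therefore

$$
\mathrm{TV}(g)\ge2(1-\mu),\qquad \|g\|_1\ge\frac{g(0)^2+g(1)^2}{2\mu}\ge\frac{(1-\mu)^2}{4\mu}.
$$

It follows that

$$B\ge2(1-\mu)+\frac{(1-\mu)^2}{2(A-1)}.$$

Letting $\delta\to0$ proves (4). ∎

**Remark 3.2.** Let $C=(3+\sqrt3)/2$. Substituting (12), with the optimal $\ell$, into the constraints of (2) gives the dual feasible set $\mathcal F'$ of a Lasso with $2p-1$ explicit features. By Theorem 3.2, $\mathcal F/C\subseteq\mathcal F'\subseteq\mathcal F$.

### 3.4 Selection around an arbitrary centre

For $u_0\in\mathcal F$, let $\mathcal M(u_0)=\{x:u_0+x\in\mathcal F,\ u_0-x\in\mathcal F\}$. Every subset of $\mathcal F$ that is symmetric about $u_0$ lies in $u_0+\mathcal M(u_0)$.

**Theorem 3.3.** *For every design, all weights and every $u_0\in\mathcal F$, there is a $(1,1)$-selection on $u_0+\frac1{12}\mathcal M(u_0)$.*

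*Proof.* Put $s_j=\langle S_j,u_0\rangle$, and put $z_j=\langle S_j,x\rangle$ for $x\in\mathcal M(u_0)$. Temporarily increase each of $\rho_0,\dots,\rho_p$ by $\varepsilon>0$. Lemma 2.1 gives $|z_a-z_b|+|s_a-s_b|\le d(a,b)$. Hence, for all real $t,t'$,

$$
|z_a-z_b|\le(s_a+\rho_a+|t-t_a|)-(s_b-\rho_b-|t'-t_b|)+|t-t'|. \tag{13}
$$

*Envelopes.* Define the $1$-Lipschitz functions

$$f^+(t)=\min_a\{s_a+\rho_a+|t-t_a|\},\qquad f^-(t)=\max_b\{s_b-\rho_b-|t-t_b|\},$$

with optimizers $a(t)$ and $b(t)$ chosen independently of $x$. Set

$$
m=\frac{f^++f^-}2,\qquad h=\frac{f^+-f^-}2\ge\varepsilon,\qquad \kappa(t,t')=|t-t'|-|m(t)-m(t')| .
$$

Since $m\pm h$ are both $1$-Lipschitz, $|h(t)-h(t')|\le\kappa(t,t')$. By (13),

$$|z_{a(t)}-z_{b(t')}|\le h(t)+h(t')+\kappa(t,t')\quad\text{if }m(t)\le m(t'). \tag{14}$$

Thus $\zeta(t)=(z_{a(t)}+z_{b(t)})/2$ is within $h(t)$ of both $z_{a(t)}$ and $z_{b(t)}$, and

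$$|\zeta(t)-\zeta(t')|\le2h(t)+2h(t')+\kappa(t,t'). \tag{15}$$

Let $r_j=\rho_j-|m(t_j)-s_j|$. Since $f^\pm(t_j)\in[s_j-\rho_j,s_j+\rho_j]$, we have $r_j\ge h(t_j)$. We claim that

$$|z_j-\zeta(t)|\le r_j+2h(t_j)+2h(t)+\kappa(t_j,t). \tag{16}$$

By the symmetry $s\mapsto-s$, assume $m(t_j)\ge s_j$. If $m(t)\ge m(t_j)$, then (13) gives $|z_j-z_{b(t)}|\le r_j+h(t)+\kappa(t_j,t)$, which implies (16). In particular, $|z_j-z_{b(t_j)}|\le r_j+h(t_j)$. If $m(t)<m(t_j)$, combine this last bound with (14) for $t'=t_j$ to obtain (16).

*Interpolation.* Starting from $\tau_0=0$, choose knots $\tau_{i+1}>\tau_i$ with

$$\kappa(\tau_i,\tau_{i+1})=\tfrac2{11}\big(h(\tau_i)+h(\tau_{i+1})\big).$$

They exist by continuity, because beyond $t_p$ the function $m$ is constant and $h$ has slope one. Each step has length at least $4\varepsilon/11$, so finitely many steps cover $[0,t_p]$. Let $\hat m$ and $\hat\zeta$ interpolate $m$ and $\zeta$ linearly between the knots, and put $f=\hat m+\hat\zeta/12$.

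Fix consecutive knots $\tau<\tau'$ and write $\kappa_0=\kappa(\tau,\tau')$. By (15), $|\zeta(\tau)-\zeta(\tau')|\le12\kappa_0$. So $|f(\tau)-f(\tau')|\le\tau'-\tau$, and $f$ is $1$-Lipschitz.

Now let $t_j\in[\tau,\tau']$. One of the nondecreasing functions $t\pm m(t)$ increases by exactly $\kappa_0$ on this interval, so $|\hat m(t_j)-m(t_j)|\le\kappa_0$. Also $\kappa(\tau,t_j)+\kappa(t_j,\tau')\le\kappa_0$, which gives

$$
h(\tau),h(\tau')\le h(t_j)+\kappa_0,\qquad 2h(t_j)\ge h(\tau)+h(\tau')-\kappa_0=\tfrac92\kappa_0 .
$$

Hence $\kappa_0\le4r_j/9$. Applying (16) at both knots gives

$$|z_j-\hat\zeta(t_j)|\le r_j+4h(t_j)+3\kappa_0\le\tfrac{19}3r_j .$$

Therefore

$$\big|f(t_j)-s_j-\tfrac1{12}z_j\big|\le(\rho_j-r_j)+\tfrac49r_j+\tfrac{19}{36}r_j\le\rho_j .$$

So $f_j=f(t_j)$ satisfies (5) at $u=u_0+x/12$, with $A=B=1$ and the increased weights.

*Removing $\varepsilon$.* The numbers $\hat m(t_j)$ stay bounded as $\varepsilon\to0$. Each $\hat\zeta(t_j)$ is a convex combination of $z_0,\dots,z_p$ with coefficients independent of $x$. Passing to a convergent subsequence of these numbers and coefficients gives the selection. ∎

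**Corollary 3.2.** *Let $\mathcal Y$ be a convex set of responses, symmetric about $y_0$. Suppose that for all $y\in\mathcal Y$, problem (1) has a solution with one fixed sign pattern of $(\beta,D\beta)$. Then (2) has an optimal pair $(u,v)$ that is affine in $y$ on $y_0+\frac1{12}(\mathcal Y-y_0)$.*

*Proof.* Let $\mathcal L$ be the subspace defined by the zeros and the equal neighbours of the pattern. By the KKT conditions, $y-u^*(y)\in X\mathcal L$, and $\langle X\beta',u^*(y)\rangle$ is independent of $y\in\mathcal Y$ for each $\beta'\in\mathcal L$. Thus $u^*(y)-u^*(y_0)$ is the orthogonal projection of $y-y_0$ onto $(X\mathcal L)^\perp$. By symmetry it lies in $\mathcal M(u^*(y_0))$. Theorem 3.3 supplies a feasible affine $v$, which is optimal because the objective does not involve $v$. ∎

**Remark 3.3.** We do not claim that $12$ is optimal. Taking $u_0=0$ and applying Theorem 3.2 shows that the best constant in Theorem 3.3 is at least $(3+\sqrt3)/2$.

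## 4 Examples

The two examples below are exact calculations. The first compares (12) with the earlier elimination formula, and the second shows that Theorem 3.3 depends on the chain structure.

**Example 4.1.** Remark 3.1 of [18] amounts to taking

$$v=(DD^\top)^{-1}D\big(X^\top u-\Pi(X^\top u)\big),$$

where $\Pi$ is the projection onto $[-\lambda_1,\lambda_1]^p$. Let $X=I_p$, $\lambda_1=\lambda_2=1$ and $p=4N$. Let $u$ consist of $N$ copies of $(2,0)$ followed by $N$ copies of $(-2,0)$. Then $v_j=u_j/2$ is feasible, so $u\in\mathcal F$. The displayed formula returns the partial sums of $u/2$, whose maximum is $p/4$. In contrast, (12) with the optimal $\ell$ satisfies every constraint within a factor $2.37$, for all $p$.

**Example 4.2.** Replace the chain by a star with centre $0$ and $N$ leaves, with $X=I$ and unit weights. The dual constraints are

$$|v_i|\le1,\qquad |u_i-v_i|\le1\quad(1\le i\le N),\qquad \Big|u_0+\sum_iv_i\Big|\le1 .$$

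Consider the ellipsoid given by $u_i=x_i$ and $u_0=N-\frac12\sum_ix_i$, where $\|x\|_2\le r$. For $r=2/\sqrt N$ it is feasible: take $v_i=\max\{x_i,0\}-1$, so that $u_0+\sum_iv_i=\|x\|_1/2\le1$.

If $v$ is affine in $x$, evaluating the constraints at $\pm re_i$ gives $v_i(0)\ge r/2-1$. The last constraint at $x=0$ then forces $r\le2/N$. So on stars the loss in radius is at least $\sqrt N$.

## 5 Conclusion

The extra dual variable of fused Lasso can be made linear at a cost independent of the design and the number of features. The exact worst-case cost is $(1+\sqrt5)/2$ on origin-centred ellipsoids and $(3+\sqrt3)/2$ on the whole feasible set of the standard model. Conditions (3) and (4) describe all ways of sharing this cost between the two tuning parameters. Around any feasible centre, a constant loss in radius suffices, and the best value of that constant remains open.
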